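# Age of Job Completion versus Backlog without Queue Length Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the job-assignment system of Mitrolaris, Banerjee and Ulukus, in which a server keeps a queue for each of $N$ users and feeds a Markov machine whose state it has to sample. Both of their policies observe which queues are empty, but not how long the others are. We find how far such *length-blind* policies can reduce the age of job completion when the mean backlog of each user is at most $B$. Take identical users at a fixed load below one, let $N\to\infty$, and measure the cost by its relative excess over the age of perfectly periodic completions. The least excess of a length-blind policy is then $(\kappa+o(1))\log B\log\log B/B^2$ as $B\to\infty$, where $\kappa\in(1/8,1]$ is the value of a Brownian variational problem. In the same regime, every stable adaptive randomized policy has an excess above 13%, and max-age scheduling has an excess of order at least $1/B$ under every sampling rule. A policy that reads the queue lengths attains $O(1/B^2)$.

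## I. Introduction

An edge device shared by many users should serve each of them regularly, even though their jobs arrive at random and the device is sometimes occupied with its own tasks. Mitrolaris, Banerjee and Ulukus [1] modeled such a device as a *Markov machine* and introduced the *age of job completion*, i.e., the time since a user's last finished job. They proposed an adaptive randomized policy and a max-age policy, computed their ages for permanently backlogged queues, and gave sufficient conditions for stability. They gave no lower bounds on the age.

When the queues are stable, a user with arrival rate $p$ has its jobs completed at rate $p$. Its age then depends only on how evenly the completions are spaced, and is about $1/(2p)$ if they are periodic. Even spacing requires a reserve of waiting jobs, so a lower age is paid for with backlog. Both policies of [1] manage this reserve while seeing only which queues are empty.

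In this work, we bound the age of these two policy families under every choice of their parameters. We then lower bound the age of every policy with the same information, allowing unlimited memory. We also construct a policy that matches this bound, including its leading constant, when first the individual arrival rates tend to zero and then the backlog $B$ tends to infinity.

The resulting law has the following explanation. A length-blind server knows a queue exactly only when it empties, and after $n$ more jobs its uncertainty is of order $\sqrt n$. To keep the backlog near $B$, it must let the queue empty about once every $B^2$ jobs. It must then rebuild the reserve without feedback, fast enough to outrun the law of the iterated logarithm. Each rebuilding adds about $\log B\log\log B$ to the squared irregularity of the completions.

## II. Related Works

In [2], [3], the authors studied the tracking of Markov machines without unbounded job queues. Following [1], the authors of [4] minimized a related *age of job* metric with unit buffers. In [5], the authors minimized a weighted sum of age and queue length and showed that a threshold policy is optimal. There, the age belongs to a separate update stream, and the queue length is observed.

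In [6], Berry and Gallager showed that the excess power of a transmitter with mean backlog $B$ is of order at least $1/B^2$. Neely [7] approached this bound in multiuser systems up to logarithmic factors. In [8], the authors showed for a pricing problem that fully queue-dependent control removes such a factor. These controllers read the queue length. Our Proposition 2 is an analogue of their results and serves only for comparison.

In [9], the authors showed that best-effort periodic updates minimize the age of an energy harvesting source with an infinite battery. Waiting jobs play the role of stored energy here. Observing only whether a stock is empty is the *zero-balance walk* of inventory theory, which was studied by dynamic programming in [10].

In [11], Lifshits and Nikitin showed that a curve which knows a Wiener path can stay above it, up to a fixed margin, on $[0,T]$ with minimal kinetic energy of order $\log T$. Our Lemma 2 treats a curve fixed in advance, which needs an additional factor $\log\log T$. To the best of our knowledge, the resulting cost–backlog law does not appear in these works or elsewhere in the published literature.

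## III. System Model and Problem Formulation

We use the model of [1]. At the end of each slot, user $i$ submits a job with probability $p_i\in(0,1)$, independently of everything else. Let $Q_i(t)$ be its number of jobs at the start of slot $t$, including one in service, and let $\mathcal S(t)=\{i:Q_i(t)>0\}$. We number the jobs of each user in order of arrival and serve them in that order.

When it is not running a job of the server, the machine switches between *free* and *internally busy* with probability $q\in(0,1)$ per slot. At the start of a slot, the server may sample the machine at cost $L$ and, if it is free, assign a job. A job of user $i$ finishes at the end of each slot of service with probability $q_i>0$. The machine is then internally busy with probability $s$, and free otherwise.

The *work* of a job is its service time plus the internal busy period, possibly of length zero, that immediately follows it. The mean work and the *load* are
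$$m_i=\frac1{q_i}+\frac sq,\qquad \rho=\sum_{i=1}^N p_im_i .$$

The age $v_i(t)$ is $t$ minus the last slot before $t$ in which a job of user $i$ finished. We start with empty queues and $v_i(1)=1$. The average age and backlog are
$$\Delta_i=\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb E v_i(t),\qquad B_i=\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb E Q_i(t).$$
The *total cost* is $\frac1N\sum_i\Delta_i$ plus the average sampling cost, which lies in $[0,L]$. We define the *excess* $\varepsilon_i$ by
$$\Delta_i=\frac12+\frac{1+\varepsilon_i}{2p_i}.\tag{1}$$
By Lemma 1 below, $\varepsilon_i\ge0$. Periodic completions at rate $p_i$ would give $\varepsilon_i=0$.

**Definition 1.** A policy is *length-blind* if its decisions in slot $t$ depend only on $\mathcal S(1),\dots,\mathcal S(t)$, the samples and completions observed so far, and private randomness. It may know all system parameters.

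**Definition 2.** An *adaptive randomized policy* [1] samples with probability $\mu(\mathcal S(t))>0$ whenever $\mathcal S(t)\ne\varnothing$ and no assigned job is running. If the machine is free, it selects user $i\in\mathcal S(t)$ with probability $\pi_i(\mathcal S(t))>0$. A policy uses *max-age scheduling* if every assignment goes to a user of largest age in $\mathcal S(t)$.

Both policies of [1] are length-blind. We call an adaptive randomized policy *stable* if the Markov chain of queue lengths and machine state is positive recurrent. This holds in particular if all $B_i$ are finite. Logarithms are natural, and
$$\ell(B)=\log B\,\log\log B .$$

## IV. Results

The proofs are given in the Appendix.

### A. Adaptive Randomized Policy

An adaptive randomized policy retains no record of a service unless some other part of the state changes during it. In Theorem 1, we show that this causes an excess which no amount of backlog removes.

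**Theorem 1.** Let $p_im_i\le 1/10$ and $\gamma_i=\min\{1/2,\ \prod_{j\ne i}(1-p_j)^{m_i}\}$. Under every stable adaptive randomized policy,
$$\varepsilon_i\ge\frac{\gamma_i(1-p_im_i)^2}{2(1+\gamma_i)}.$$

### B. Max-Age Scheduling Policy with Arbitrary Sampling

Max-age scheduling alternates between two users as long as both have jobs. Thus, it can correct a difference between their queues only when one of them is empty. In Theorem 2, we bound the cost of these corrections.

**Theorem 2.** Suppose that two users $i\ne j$ have $p_i=p_j\le1/10$ and $B_i,B_j\le B$. Under max-age scheduling with any causal sampling rule, even one that reads the queue lengths,
$$\varepsilon_i+\varepsilon_j\ge\frac1{80B+60}.$$

### C. The Best Length-Blind Policy

Let $\beta$ be a standard Brownian motion. Let $f$ be a right-continuous step function with finitely many steps on a bounded interval $[0,H)$, with $f(0)>0$. Put $\tau_f=\min\{H,\inf\{t:\beta_t>f(t)\}\}$ and
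$$\mathcal T(f)=\mathbb E\tau_f,\qquad \mathcal A(f)=\mathbb E\int_0^{\tau_f}(f(t)-\beta_t)\,dt,\qquad \kappa=\inf_{H,f}\frac{\mathcal A(f)^2}{\mathcal T(f)^3}.\tag{2}$$

**Proposition 1.** $1/8<\kappa\le1$.

In Theorem 3, we give a lower bound that holds for every number of users and all machine parameters.

**Theorem 3.** For every $\delta>0$ there is a $B_0$, depending only on $\delta$, with the following property. Under any length-blind policy, if $p_i\le1/10$ and $B_i\le B$ with $B\ge B_0$, then
$$\varepsilon_i\ge(\kappa-\delta)(1-p_i)^2\,\frac{\ell(B)}{B^2}.$$

To match this bound, we give each user a *pacer*, which holds its jobs and releases them for service one at a time. After a release, the pacer chooses a planned gap $x$. It releases the next job $\lceil x/p_i\rceil$ slots later, if that job has arrived by then. Otherwise, the job is released on arrival and starts a new *cycle*.

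A pacer follows a *profile* $g_0=0,g_1,g_2,\dots$ if it chooses $x=1+g_{n+1}-g_n$ after job $n=0,1,\dots$ of each cycle. Our profile first rises roughly as $\sqrt{2n\log\log B}$ and then follows a rescaled near-minimizer of (2).

Fix $q$, $s$, $q_{\min}>0$, $\rho_0<1$ and $R\ge1$. We call a system *$p$-regular* if $\rho\le\rho_0$, and $q_i\ge q_{\min}$ and $p/R\le p_i\le p$ for all $i$.

**Theorem 4.** For every $\delta>0$ there is a $B_0$ with the following property. For each $B\ge B_0$ and all sufficiently small $p$, every $p$-regular system has a length-blind policy under which, for all $i$,
$$B_i\le B,\qquad \varepsilon_i\le(\kappa+\delta)\frac{\ell(B)}{B^2}.$$

### D. Comparing the Policies

Proposition 2 shows that the factor $\ell(B)$ is due to the missing queue lengths.

**Proposition 2.** There is an absolute constant $K$ such that, for each $B\ge24$ and all sufficiently small $p$, every $p$-regular system has a causal policy with $B_i\le B$ and $\varepsilon_i\le K/B^2$ for all $i$.

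**Corollary 1.** Let $p_i=\lambda/N$ and $q_i=q_1$ for all $i$, with $\lambda,q_1,q,s,L$ fixed and $\lambda m_1<1$. For a class of policies, let $J_N(B)$ be the infimum of the total cost subject to $B_i\le B$ for all $i$. Every limit point $\bar\varepsilon(B)$ of $2\lambda J_N(B)/N-1$ as $N\to\infty$ satisfies the following.

| Class of policies | Limiting excess |
|---|---|
| Adaptive randomized | $\bar\varepsilon(B)\ge 1/(2e+2)>0.13$ |
| Max-age, any sampling | $\bar\varepsilon(B)\ge 1/(160B+120)$ |
| Length-blind | $\bar\varepsilon(B)=(\kappa+o(1))\,\ell(B)/B^2$ as $B\to\infty$ |
| All causal policies | $\bar\varepsilon(B)=O(1/B^2)$ as $B\to\infty$ |

Indeed, by (1), the normalized cost of a policy is $\frac1N\sum_i\varepsilon_i+O(1/N)$. In Theorem 1, we have $\gamma_i\to\min\{1/2,e^{-\lambda m_1}\}\ge 1/e$. The other rows follow from Theorems 2–4 and Proposition 2.

**Remark 1.** The policy of Theorem 4 uses the arrival rates, whereas the policies of [1] do not. Its sampling cost is of lower order in this regime and is not optimized. We do not know $\kappa$ in closed form, and we do not claim that Theorems 1 and 2 are tight.

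## Appendix

We write $y^+=\max\{y,0\}$. We use four classical facts, in which $W_n$ is a centered random walk with step variance $\sigma^2$.

- *Berry–Esseen.* The distribution function of $W_n/(\sigma\sqrt n)$ is within $\mathbb E|W_1|^3/(\sigma^3\sqrt n)$ of the standard normal one.
- *Invariance principle.* If $\mathbb E|W_1|^3/\sigma^3$ stays bounded as $r\to\infty$, then $W_{\lfloor rt\rfloor}/(\sigma\sqrt r)$ can be coupled with $\beta_t$ so that their uniform distance on a bounded interval tends to zero in probability. The step law may vary with $r$.
- *Law of the iterated logarithm.* Almost surely, $\limsup_n W_n/\sqrt{2n\log\log n}=\sigma$.
- *Hardy's inequality.* For $y_k\ge0$, $\sum_n(\frac1n\sum_{k=1}^n y_k)^2\le4\sum_ny_n^2$.

### A. Gaps and Idle Periods

Fix a user and drop its index. Job $k$ arrives in slot $A_k$ and finishes in slot $D_k$, with $D_0=0$. Its *gap* is $X_k=D_k-D_{k-1}$, and its *cost* is $(pX_k-1)^2$. Let $M(T)$ be the number of jobs finished by slot $T$, and let $C(T)$ be their total cost.

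An *idle period* is a maximal run of slots with $Q(t)=0$. Its length $I$ is geometric with mean $1/p$ and independent of the past. Let $\nu(T)$ count the idle periods that start by slot $T$.

**Lemma 1.** Under any causal policy, $\limsup_T\mathbb EC(T)/(pT)\le\varepsilon$. If $p\le1/10$, then also
$$\mathbb E((pI-1)^+)^2\ge0.6,\qquad \limsup_T\frac{\mathbb E\nu(T)}{pT}\le2\varepsilon.$$

*Proof.* Let $y=T-D_{M(T)}$. Summing the ages gap by gap gives $2\sum_{t\le T}v(t)-T=\sum_{k\le M(T)}X_k^2+y^2$. Hence
$$C(T)+(py-1)^2=p^2\Big(2\sum_{t\le T}v(t)-T\Big)-2pT+M(T)+1 .$$
The first claim follows from $\mathbb EM(T)\le pT$ and (1).

Write $I=\lceil \xi/(-\log(1-p))\rceil$ with $\xi$ unit exponential. For $p\le1/10$, we have $pI\ge r\xi$ with $r=0.949$, and $\mathbb E((r\xi-1)^+)^2=2r^2e^{-1/r}>0.6$.

Each idle period lies in its own gap. Among those that start by $T$, only the last can lie in a gap not counted in $C(T)$. Wald's identity gives
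$$0.6\,\mathbb E\nu(T)\le\mathbb EC(T)+\mathbb E\max_{l\le T}(pI_l)^2,$$
and the last term is $O(\log^2T)$. ∎

### B. Proof of Theorem 1

Write $p,m,\gamma$ for $p_i,m_i,\gamma_i$, and assume $\varepsilon_i<\infty$. Observe the chain just after the completions of user $i$, in steady state, and let $X,X'$ be the next two gaps. Since $\mathbb EX=1/p$, the ergodic theorem gives
$$2\varepsilon_i=\mathbb E(pX-1)^2+\mathbb E(pX'-1)^2 .$$
We show that the right side is at least $\gamma(1-pm)^2/(1+\gamma)$, conditionally on the starting state. If queue $i$ is empty in that state, this follows from Lemma 1. Suppose that it is not.

Let $z$ consist of the other queue lengths and the machine state. While $Q_i>0$, the probability $h(z)$ of assigning user $i$ and the transition law of $z$ do not depend on $Q_i$. Generate a path $z_1,z_2,\dots$ from the starting state, conditioning each step on not assigning user $i$. Where $h=1$, continue arbitrarily. Put
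$$J(x)=\min\Big\{n:\prod_{k\le n}(1-h(z_k))\le e^{-x}\Big\}.$$
With independent unit exponentials $\xi_1,\xi_2$, define
$$J_1=J(\xi_1),\qquad J_2=J\Big(\xi_2-\sum_{k<J_1}\log(1-h(z_k))\Big)\le J(\xi_1+\xi_2).$$
We can realize the system so that it follows this path and next assigns user $i$ at index $J_1$.

Let $d^2=\mathbb E(pX-1)^2$ with $d\ge0$. The service time is independent of $J_1$, so $p^2\operatorname{Var}J_1\le d^2$. Since $\xi_1+\xi_2$ has density $xe^{-x}$,
$$\mathbb E(J_2-J_1)\le\mathbb E[(\xi_1-1)J(\xi_1)]\le\sqrt{\operatorname{Var}J_1}\le d/p.\tag{3}$$
This Cauchy–Schwarz step is the one used for record values in [12].

Call the assigned job *quiet* if no other user submits a job during its work. This event is independent of the path, of $J_1,J_2$, and of the length of queue $i$ at the assignment. By Jensen's inequality, its probability is at least $\gamma$. There are two cases.

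- Queue $i$ holds at least two jobs at the assignment. After the work of a quiet job, the state is again $z_{J_1}$. We may therefore continue along the same path, with the next assignment of user $i$ at index $J_2$. Then $X'=J_2-J_1+Y$, where $Y$ is the internal busy period after the first job plus the service time of the second. Conditioning on quietness makes that busy period stochastically smaller, so $\mathbb E[Y\mid\text{quiet}]\le m$.
- Queue $i$ holds one job at the assignment. It is then empty after the completion with probability at least $1-p/q_i\ge0.9$. By Lemma 1, the conditional mean of $(pX'-1)^2$ is at least $0.54>\gamma$.

Combining the cases with Jensen's inequality and (3),
$$\mathbb E(pX'-1)^2\ge\gamma\,\mathbb E\big((1-pm-p(J_2-J_1))^+\big)^2\ge\gamma\big((1-pm-d)^+\big)^2 .$$
Adding $d^2$ and minimizing over $d\ge0$ gives the claim. ∎

### C. Proof of Theorem 2

Write $p=p_i=p_j$. List the completions of users $i$ and $j$ in order, and call one a *repeat* if it belongs to the same user as its predecessor. Let $Z(T)$ count the repeats by slot $T$.

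When a repeat of user $j$ is assigned, we have $v_i>v_j$, so queue $i$ is empty. Suppose that $n$ jobs of user $j$ are assigned during an idle period of user $i$ of length $I$, and finish by $T$. Then at least $n-2$ gaps of user $j$ lie inside this period. Apply $1\le2x+(x-1)^2$ to each of them, with $x$ equal to $p$ times the gap. This shows that $n$ is at most $2+2pI$ plus the cost of these gaps. Summing over the idle periods of both users and using Lemma 1,
$$\limsup_T\frac{\mathbb EZ(T)}{pT}\le\limsup_T\frac{4\,\mathbb E(\nu_i+\nu_j)+\mathbb E(C_i+C_j)}{pT}\le9(\varepsilon_i+\varepsilon_j).\tag{4}$$

For each of the two users, count its arrivals minus its repeats before slot $t$. Let $U(t)$ be the count of user $j$ minus that of user $i$. The non-repeats alternate, so $|U(t)-Q_j(t)+Q_i(t)|\le1$. By Markov's inequality, the expected fraction of slots with $|U(t)|\le4B+2$ is at least $1/2-o(1)$.

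Put $h=4B+3$. Let $\varphi(y)=y^2/2$ for $|y|\le h$, and $\varphi(y)=h|y|-h^2/2$ otherwise. The arrivals in a slot change $U$ by $\pm1$ with probability $p(1-p)$ each. They never decrease the mean of $\varphi(U)$, and increase it by $p(1-p)$ when $|U|\le h-1$. A repeat decreases $\varphi(U)$ by at most $h$. Thus,
$$\mathbb E\varphi(U(T+1))\ge(0.45-o(1))\,pT-h\,\mathbb EZ(T).$$
Since the backlogs are finite, the left side is bounded along a subsequence. With (4), this gives $9(\varepsilon_i+\varepsilon_j)\ge0.45/h$. ∎

### D. Proof of Proposition 1

For $f(t)=1-t$ on $[0,\infty)$, the process $f-\beta$ starts at $1$ and has drift $-1$. Itô's formula for $x$ and $(x^2+x)/2$ gives $\mathcal T=\mathcal A=1$. Truncating and approximating uniformly by step functions gives $\kappa\le1$.

For a general $f$, let $G(t)=\mathbb P(\tau_f>t)$ and $r=\mathcal T/5$. For $r\le t<H$, the law of $f(t)-\beta_t$ on $\{\tau_f>t\}$ has mass $G(t)$, is supported on $[0,\infty)$, and has density at most $G(t-r)/\sqrt{2\pi r}$. Its first moment is therefore at least $\sqrt{\pi r/2}\,G(t)^2/G(t-r)$. By the Cauchy–Schwarz inequality,
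$$\mathcal A\ge\sqrt{\frac{\pi r}2}\int_r^H\frac{G(t)^2}{G(t-r)}\,dt\ge\sqrt{\frac{\pi r}2}\,\frac{(\mathcal T-r)^2}{\mathcal T}.$$
Hence $\kappa\ge\frac\pi{10}(\frac45)^4>\frac18$. ∎

### E. Proof of Theorem 3

Let $W_n$ be a random walk with $W_0=0$ and steps distributed as $pI-1$. The steps are centered, have variance $\sigma^2=1-p$, and have uniformly bounded third moments. For a deterministic sequence $g=(g_0,\dots,g_H)$, let $\tau$ be the first $n$ with $W_n>g_n$, or $\infty$ if there is none. Define $G_n=\mathbb P(\tau>n)$ and
$$\mathcal E(g)=\frac12+\sum_{n<H}G_n\big((g_{n+1}-g_n)^+\big)^2,\qquad \Gamma_b(g)=\sum_{n<H}\mathbb E[b-g_n+W_n;\ \tau>n].$$
All estimates in this subsection are uniform in $g$, $H$ and $p\le1/10$.

**Lemma 2.** If $g_0=0$ and $H\ge n_*$, then, as $n_*\to\infty$,
$$\mathcal E(g)\ge(1-o(1))\,\frac{\sigma^2}2\,G_{n_*}\log n_*\log\log n_* .$$

*Proof.* Let $\Lambda=\log n_*$. Since $\mathcal E\ge1/2$, we may assume $G_{n_*}\ge\Lambda^{-2}$. Fix $\delta\in(0,1/2)$, and put $a=\sigma\sqrt{2\log\Lambda}$ and $r=4/\delta^2$. Call an integer $n\in[n_*^\delta,n_*]$ *low* if $g_n<(1-2\delta)a\sqrt n$.

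Let $n_1$ be the first low index, and let $n_{j+1}$ be the first low index that is at least $rn_j$. This selects $J\le\Lambda$ indices, and $\sum_{n\text{ low}}1/n\le J(1+\log r)$. For $j<J$, consider
$$E_j=\{W_{n_{j+1}}-W_{n_j}>(1-\delta)a\sqrt{n_{j+1}}\},\qquad F_j=\{W_{n_j}<-2a\sqrt{n_j}\}.$$
The $E_j$ are independent. The Berry–Esseen errors are $O(n_*^{-\delta/2})$, and $n_{j+1}-n_j\ge(1-\delta)n_{j+1}$. Therefore $\mathbb P(E_j)\ge\Lambda^{-1+\delta-o(1)}$ and $\mathbb P(F_j)\le2\Lambda^{-4}$.

On $E_j\setminus F_j$, we have $W_{n_{j+1}}>(1-2\delta)a\sqrt{n_{j+1}}>g_{n_{j+1}}$, so $\tau\le n_*$. Thus,
$$\Lambda^{-2}\le G_{n_*}\le\exp\big(-(J-1)^+\Lambda^{-1+\delta-o(1)}\big)+2\Lambda^{-3},$$
which forces $J=o(\Lambda)$. The indices in $[n_*^\delta,n_*]$ that are not low therefore have $\sum1/n\ge(1-\delta-o(1))\Lambda$. By Hardy's inequality,
$$\sum_{n<n_*}\big((g_{n+1}-g_n)^+\big)^2\ge\frac14\sum_{n=1}^{n_*}\frac{(g_n^+)^2}{n^2}\ge\frac{(1-2\delta)^2a^2}{4}(1-\delta-o(1))\Lambda .$$
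Use $G_n\ge G_{n_*}$ and let $\delta\to0$. ∎

**Lemma 3.** As $b\to\infty$,
$$\sup_g\Gamma_b(g)\le\Big(\frac4{27\kappa}+o(1)\Big)\frac{b^3}{\sigma^2}.$$

*Proof.* Put $r=b^2/\sigma^2$ and $w(t)=W_{\lfloor rt\rfloor}/b$. We bound $\Gamma_b/(br)$ in four steps. Fix $h,M\ge2$ and the reciprocal $\eta$ of a large integer.

*Step 1: bounding the horizon.* Call $n$ *useful* if its term in $\Gamma_b$ is positive. That term is at most $bG_n$, and Markov's inequality gives $G_n\le2\,\mathbb P(\tau>n,\ 0\le g_n-W_n\le2b)$. Condition on the first $k<n$ steps and apply Berry–Esseen. For useful $n$, we obtain
$$G_n\le K_1b\,G_k/\sqrt{n-k},$$
where $K_1$ is an absolute constant. Hence $G$ at least halves between useful indices that are $4K_1^2b^2$ or more apart. Also, $G_n=O(h^{-1/2})$ at the first useful $n\ge\lfloor hr\rfloor$. Summing a geometric series, the terms with $n\ge\lfloor hr\rfloor$ contribute at most $O(h^{-1/2})$ to $\Gamma_b/(br)$. We discard them.

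*Step 2: removing the constraint on one block.* Let $\psi(x)=\max\{1-x^+,-M\}$. Replacing $1-(g_n-W_n)/b$ by $\psi((g_n-W_n)/b)$ can only increase each normalized term.

Among the first $1/\eta$ blocks of $\lfloor\eta^2r\rfloor$ steps, some block $(n_1,n_2]$ has $\mathbb P(n_1<\tau\le n_2)\le\eta$. Drop the constraints $W_n\le g_n$ on this block, and drop all terms with $n\le n_2$. This loses at most $hM\eta+2\eta$. Conditionally on the first $n_1$ steps, the remaining sum has mean either zero or $\mathbb E\Psi_f(w)$, where
$$\Psi_f(w)=\int_{t_0}^{H'}\psi(f(t)-w(t))\,\mathbf 1\{w\le f\text{ on }[t_0,t]\}\,dt .$$
Here $f$ is a step function, $t_0\in[\eta^2,2\eta^2]$ and $H'\le h$.

*Step 3: passing to Brownian motion.* Let $\|\cdot\|$ be the uniform norm on $[0,h]$. If $\|w-\beta\|\le\zeta$, the indicators for $w$ and $\beta$ at time $t$ can differ only when $|\sup_{[t_0,t]}(\beta-f)|\le\zeta$. This supremum is $\beta_{t_0}$ plus an independent variable, so its density is at most $(2\pi t_0)^{-1/2}$ for every $f$. Since $\psi$ is bounded and Lipschitz, the invariance principle gives $\mathbb E\Psi_f(w)\le\mathbb E\Psi_f(\beta)+o(1)$, uniformly in $f$.

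*Step 4: removing the truncation.* Let $\tilde f=M/2$ on $[0,t_0)$ and $\tilde f=\min\{f,M/2\}$ on $[t_0,H')$. On $\{\|\beta\|\le M/2\}$, the two barriers are crossed at the same time. Before that time, $1-\tilde f+\beta$ is at least $-M$ on $[0,t_0)$ and at least $\psi(f-\beta)$ afterwards. Off this event, it is at least $-2\|\beta\|$. Therefore,
$$\mathbb E\Psi_f(\beta)\le\mathcal T(\tilde f)-\mathcal A(\tilde f)+2M\eta^2+h\,\mathbb E\big[1+2\|\beta\|;\ \|\beta\|>M/2\big].$$
By (2), $\mathcal T-\mathcal A\le\mathcal T-\sqrt\kappa\,\mathcal T^{3/2}\le4/(27\kappa)$. Let $b\to\infty$, $\eta\to0$, $M\to\infty$ and $h\to\infty$, in this order. ∎

We now combine the lemmas with $n_*=\lceil b^2/\log^2b\rceil$. The terms of $\Gamma_b(g)$ with $n<n_*$ sum to at most $bn_*=o(b^3/\ell(b))$. If $H\ge n_*$, conditioning at step $n_*$ bounds the remaining terms by $G_{n_*}\sup_{g'}\Gamma_b(g')$. Lemma 2 gives $G_{n_*}\le(1+o(1))\mathcal E(g)/(\sigma^2\ell(b))$. Since $\mathcal E\ge1/2$, every $g$ with $g_0=0$ satisfies
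$$\Gamma_b(g)\le\theta\,\mathcal E(g),\qquad \theta=\Big(\frac4{27\kappa}+o(1)\Big)\frac{b^3}{\sigma^4\ell(b)}.\tag{5}$$

It remains to apply (5) to queue $i$, whose index we drop. Fix $T$, and consider the busy period started by job $k$ after an idle period of length $I$. Condition on this user's arrivals up to $A_k$. Condition also on the entire sequences of the other users' arrivals and of the coins that drive the machine and the server.

Consider the hypothetical run in which this user submits a job in every slot after $A_k$. Let $A_k+d_1<\dots<A_k+d_H$ be its completions in $(A_k,T]$ in that run, and put $d_0=0$. These numbers are fixed by the conditioning. Since the policy is length-blind, the actual run has the same completions until the queue empties. Set
$$g_n=pd_n-n,\qquad W_n=p(A_{k+n}-A_k)-n .$$
Conditionally, $W$ is the random walk above. Job $k+n$ belongs to this busy period and finishes by $T$ exactly when $n<H$ and $\tau>n$. In that case,
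$$p(D_{k+n}-A_{k+n})\ge g_n-W_n .$$
For $n\ge1$, its cost is $(g_{n+1}-g_n)^2$. For $n=0$, its cost is $(pI+g_1)^2$, which is at least $((pI-1)^+)^2+(g_1^+)^2$ because $g_1\ge-1$.

Sum over the busy periods that follow the first $\nu(T)$ idle periods. As in Lemma 1, the terms $((pI-1)^+)^2$ pay in expectation for the constant $1/2$ in $\mathcal E$, up to a total error $O(\log^2T)$. Thus, (5) gives
$$b\,\mathbb EM(T)-p\sum_{t\le T}\mathbb EQ(t)\le\mathbb E\sum_{k\le M(T)}\big(b-p(D_k-A_k)\big)\le\theta\big(\mathbb EC(T)+O(\log^2T)\big).$$
We have $\mathbb EM(T)=pT-\mathbb EQ(T+1)$, and $\mathbb EQ(T+1)$ is bounded along a subsequence. Dividing by $pT$ and using Lemma 1 gives $b-B\le\theta\varepsilon$. The choice $b=3B/2$ yields $\varepsilon\ge(\kappa-o(1))\sigma^4\ell(B)/B^2$. ∎

### F. Proofs of Theorem 4 and Proposition 2

For the pacer of user $i$, let $\tau$ be the number of jobs in a cycle. Define
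$$\hat B_i=\frac{\mathbb E\sum p_i\cdot(\text{wait until release})}{\mathbb E\tau},\qquad \hat\varepsilon_i=\frac{\mathbb E\sum\big(p_i\cdot(\text{gap to the next release})-1\big)^2}{\mathbb E\tau},$$
where the sums run over the jobs of one cycle. By the renewal-reward theorem, a stationary pacer holds $\hat B_i$ jobs on average. The age $\hat v_i$ of its releases has mean $\frac12+\frac{1+\hat\varepsilon_i}{2p_i}$.

The server sees whether the actual queue is empty, and that queue also contains released but unfinished jobs. The next lemma shows that the pacers can nevertheless be run on the shared machine.

**Lemma 4.** Suppose that the planned gaps lie in a fixed interval $[1/2,x_{\max}]$ and depend only on the user's current cycle. Suppose also that $\tau$ has an exponential tail, uniformly for small $p_i$. Then, as $p\to0$, every $p$-regular system has a policy with
$$B_i\le\hat B_i+1+o(1),\qquad\varepsilon_i\le\hat\varepsilon_i+o(1).$$
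If the pacers follow profiles, this policy is length-blind.

*Proof.* Let $w=\lfloor p^{-1/2}\rfloor$ and $F=\lceil p^{-7}\rceil$.

*The policy.* Time is divided into epochs, each starting with all queues empty. At the start of an epoch, the server draws the state of each pacer independently from its stationary law. The jobs in this initial state are fictitious. They are released first, and their release has no effect.

Real jobs are served in order of release, with sampling in every slot in which an assignment is wanted. A *failure* occurs if a job does not finish within $w$ slots after its release. After a failure, or after $F$ slots, the server abandons the pacers and serves all jobs as soon as it can. The epoch ends once it has lasted at least $F$ slots and all queues are empty.

Since $w\le1/(2p)$, before a failure each job finishes by the next planned release of its user. Hence $\mathcal S(t)$ and the known number of fictitious jobs reveal whether a pacer has a job to release. This is all that a profile needs.

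*Failures are rare.* For the analysis, let the pacers run for all $F$ slots. They are stationary, mutually independent, and independent of the works of the jobs. In a window of $l$ slots, the number of releases of user $i$ has mean $p_il$ and is at most $k=1+2pl$.

Choose $\alpha>1$ with $\alpha^2\rho_0<1$, and let $\theta=\theta_0/k$ for a small constant $\theta_0$. The work $Y_i$ of one job then satisfies $\mathbb Ee^{\theta Y_i}\le e^{\alpha\theta m_i}$, and $e^y\le1+\alpha y$ for $0\le y\le\alpha\theta_0m_i$. So the total work $Y$ released in the window satisfies
$$\mathbb Ee^{\theta Y}\le\prod_i(1+\alpha^2\theta m_ip_il)\le e^{\alpha^2\rho_0\theta l}.$$
Consequently, for some $c>0$ and all $l$,
$$\mathbb P\Big(Y>l-1+\frac w2\Big)\le\exp\Big(-\theta_0\frac{(1-\alpha^2\rho_0)l+w/2-1}{1+2pl}\Big)\le e^{-cw}.$$

Suppose that the first failing job is released in slot $t$. Let $t'\le t$ be the last slot in which a real release found no earlier released job unfinished. After an initial internal busy period, the works from $t'$ onward run back to back. So either that busy period exceeds $w/2$, or the work released in $[t',t]$ exceeds $t-t'+w/2$. For given $t'$, the former has probability at most $(1-q)^{w/2-1}$.

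Call an epoch *good* if its first $F$ slots contain no failure and no cycle occupies more than $p^{-2}$ of them. The duration of a cycle, multiplied by $p$, has a uniform exponential tail, and $N\le R/p$. A union bound shows that, given the past, an epoch is bad with probability $O(e^{-c'w})$ for some $c'>0$.

*Cost of an epoch.* Let the epoch last $F+\zeta$ slots. After slot $F$, the remaining work follows a random walk with drift at most $\rho_0-1$ and bounded step variance. With $n$ jobs present, the conditional mean of $\zeta^2$ is thus $O(1+n^2)$. We have $n=O(p^{-3})$ in a good epoch and $n\le NF$ always. Hence $\mathbb E\zeta^2=O(p^{-6})$ and $\mathbb E[(F+\zeta)^2;\text{bad}]=o(1)$.

For the moment, reset the ages at the start of the epoch. During the first $F$ slots of a good epoch, $Q_i$ exceeds the pacer's content by at most one, and $v_i\le2p^{-2}$. Beyond the first $2p^{-2}$ of these slots, we also have $v_i(t)\le\hat v_i(t-w)+w$. In the last $\zeta$ slots, $Q_i\le\zeta$ and $v_i\le2p^{-2}+\zeta$. Thus, over one epoch,
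$$\mathbb E\sum Q_i(t)\le F(\hat B_i+1+o(1)),\qquad \mathbb E\sum v_i(t)\le F\Big(\frac12+\frac{1+\hat\varepsilon_i}{2p_i}+w+o(1)\Big).$$

Now let $V$ be the age inherited from the previous epoch, and let $V'$ be the age passed to the next. A good epoch contains a completion of user $i$, so $\mathbb EV'\le O(p^{-3})+\frac12\mathbb EV$. Hence $\mathbb EV=O(p^{-3})$ in every epoch. The inherited age affects $O(p^{-2})$ slots in conditional expectation, and so adds $O(p^{-5})=o(F)$.

The first $T$ slots lie in the first $\lceil T/F\rceil$ epochs, and $p_iw\to0$. The lemma follows. ∎

**Proof of Theorem 4.** Fix $\delta\in(0,1)$ and a step function $f$ on $[0,H)$ with $\mathcal A^2/\mathcal T^3\le\kappa+\delta$. For large $b$, let
$$f_b(t)=\begin{cases}\inf_{0\le y<H}\big(f(y)+|t-y|\log b\big),&t\le H,\\ f_b(H)-(t-H)\log b,&t>H.\end{cases}$$
This function has Lipschitz constant $\log b$. On $[0,H)$, it differs from $f$ only on a bounded number of intervals of total length $O(1/\log b)$. We use the profile
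$$g_n=\min\{a\sqrt n,\ bf_b(n/b^2)\},\qquad a=\sqrt{2(1+\delta)\log\log b}.$$
Put $u=(\log b)/b$. The planned gaps lie in $[1-u,1+a]$ and equal $1-u$ for $n\ge Hb^2$. A Chernoff bound therefore gives $\tau$ an exponential tail, uniformly in $p_i\le u/2$. Thus, Lemma 4 applies.

The same tail bound shows that, for fixed $b$ and $p_i\to0$, the quantities $\hat B_i$ and $\hat\varepsilon_i$ converge to their values $\hat B$ and $\hat\varepsilon$ for unit exponential inter-arrival times. We compute the latter. Job $n$ of a cycle arrives at time $n+W_n$, where $W$ has centered unit exponential steps, and is planned for time $n+g_n$. So $\tau=\min\{n:W_n>g_n\}$, and job $n<\tau$ waits $g_n-W_n$.

*Jobs with $n<Hb^2$.* By the law of the iterated logarithm, the probability that $W_n>a\sqrt n$ for some such $n$ tends to zero. Also, $g_n=bf_b(n/b^2)$ beyond the first $o(b^2)$ indices. For every continuity point $t>0$ of $f$, the law of $\sup_{[0,t]}(\beta-f)$ has no atoms. The invariance principle and dominated convergence then show that the mean number of these jobs is $(\mathcal T+o(1))b^2$. Likewise, their mean total wait is $(\mathcal A+o(1))b^3$. Moreover,
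$$\sum_{n<Hb^2}(g_{n+1}-g_n)^2\le a^2\Big(1+\frac14\sum_{1\le n<Hb^2}\frac1n\Big)+O\Big(\frac{u^2b^2}{\log b}\Big)=(1+\delta+o(1))\,\ell(b).$$

*Later jobs.* From index $\lceil Hb^2\rceil$, the wait is a random walk with drift $-u$ and step variance one. It is stopped below zero, with a unit exponential undershoot. From level $x\ge0$, Wald's identity gives $(x+1)/u$ further jobs on average. Optional stopping for the square of the walk bounds their mean total wait by $x^2/(2u)+(x+1)/u^2$. Since $\mathbb Ex^2=O(b^2)$, these jobs add $O(b^2/\log b)$ to $\mathbb E\tau$ and $O(b^3/\log b)$ to the total wait. Their planned gaps cost $O(\log b)$ in expectation.

The last gap of a cycle exceeds its planned value by a unit exponential, which adds at most $2a+2$ to the mean cost. Altogether,
$$\hat B=(1+o(1))\frac{\mathcal A}{\mathcal T}\,b,\qquad \hat\varepsilon\le(1+\delta+o(1))\frac{\ell(b)}{\mathcal Tb^2}.$$
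Take $b=(1-\delta)B\mathcal T/\mathcal A$. For large $B$, we get $\hat B+2<B$ and
$$\hat\varepsilon\le\frac{(1+\delta+o(1))(\kappa+\delta)}{(1-\delta)^2}\cdot\frac{\ell(B)}{B^2}.$$
Since $\delta$ is arbitrary, Lemma 4 gives the theorem. ∎

**Proof of Proposition 2.** Let $b=B/12\ge2$ and $p\le1/(2b)$. If a release leaves $Z$ jobs in the pacer, put $V=1/(Z+4)$ and plan the gap $1+4V-1/b$. The number $Y$ of arrivals during the planned gap is binomial with mean $1+u$, where
$$4V-\frac1b\le u\le4V-\frac1{2b}.$$
Thus, $|u|\le1$ and $\mathbb E[(Y-1)^2\mid Z]\le3$. The next release leaves $Z'=(Z+Y-1)^+$ jobs.

For $Z\ge16b$, the drift is at most $-1/(4b)$, and the increments have uniform exponential tails. From $Z<16b$, the cycle ends within $16b+1$ releases with a probability bounded away from zero uniformly in $p_i$. So $\tau$ has a uniform exponential tail, and Lemma 4 applies.

In steady state, the inequality $\log(1+y)\ge y-y^2$ for $y\ge-1/2$ gives
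$$0=\mathbb E\log\frac{Z'+4}{Z+4}\ge\mathbb E[uV-3V^2]\ge\mathbb EV^2-\frac{\mathbb EV}b .$$
Hence $\mathbb EV^2\le b^{-2}$, which implies $\mathbb Eu^2\le17/b^2$ and $\mathbb P(Z=0)\le16/b^2$. A gap exceeds its planned value only if $Z+Y=0$, and then by a geometric time. Therefore,
$$\hat\varepsilon_i\le\mathbb Eu^2+4\,\mathbb P(Z=0)\le81/b^2 .$$

Finally, $0=\mathbb E[Z'^2-Z^2]\le2\,\mathbb E[Zu]+3\le11-\mathbb EZ/b$. The $Z$ jobs left behind are those that arrived while the released job waited, so Wald's identity gives $\hat B_i=\mathbb EZ\le11b\le B-2$. Lemma 4 completes the proof. ∎
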